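# Bézout identities and control of the heat equation on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heat equation on a finite connected network of rods, of total length $L$, heated at a single point. For all lengths and all times, we show that the reachable states are obtained by folding onto the network the functions of a Dirichlet space on a square of half-diagonal $L$.

Assume that no edge closes on itself once the unheated vertices of degree two are erased; other cycles are allowed. For almost all lengths, we bound the vector of maximal minors of the stationary system at frequency $k$ from below by $ck^{-2-\varepsilon}$. The exponent does not depend on the graph, and becomes $1+\varepsilon$ for trees.

For these networks and lengths, a Bézout identity follows and the heat equation is flat. It is null controllable in any time, with the same exponential cost rate as a single rod of length $L$. The wave equation is controllable in any time greater than $2L$, with a loss of $2+\varepsilon$ derivatives. The condition on the graph is necessary.

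## Introduction

### Bézout relations and flatness

A control system is *flat* when its trajectories correspond one to one to free functions, the flat outputs [11]. The basic example among PDEs is a rod insulated at one end and heated at the other, whose temperature is $\cosh(x\partial_t^{1/2})z(t)$ [15].

Ollivier [19] considers a rod heated at an interior point, that is, two rods sharing one control. Flatness then rests on a Bézout identity between two hyperbolic cosines. He computes it for commensurable lengths, by an algorithm that can be performed by folding a paper tape, and explores an irrational ratio numerically. A module theory for general networks with commensurable lengths is due to Woittennek and Mounier [22].

For arbitrary lengths, entire functions without a common zero still satisfy a Bézout identity [14]. But the cofactors can be used as differential operators only if their growth is controlled. This requires lower bounds for families of exponential polynomials, a central difficulty of the subject [5].

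### Control of rods and networks

For a rod heated at an interior point, null controllability depends on the arithmetic of that point (Dolecki [8]).

The closest work on networks with a single control is that of Dáger and Zuazua [7]. On a general network, they control finite sums of modes of the wave equation in any time greater than $2L$, provided that no eigenfunction is invisible. For trees they obtain explicit spectral weights. For stars, Diophantine estimates of these weights give Sobolev spaces of controllable data and null controllability of the heat equation. Other results for networks with cycles use geometric conditions on the control region [2, 3].

On the spectral side, for generic lengths and apart from the effect of loops, the eigenvalues are simple [12] and the eigenfunctions do not vanish at vertices [1, 6]. These statements are qualitative, and null controllability does not follow from them.

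The reachable space of a rod heated at its ends was approached by flatness in [17]. Hartmann and Orsoni [13] identified it as a Bergman space.

### A network as a folded rod

We prove three kinds of results.

1. For every network and all lengths, a finite sum of translations maps the trajectories of one rod of length $L$ to those of the network. This determines the reachable space (th. 6).
2. For every network without loops, in the sense of def. 7, and almost all lengths, the small divisors are at least $ck^{-2-\varepsilon}$ (th. 8).
3. For these networks and lengths, we obtain a Bézout identity and a flat output (th. 13), a test for reachability (th. 14), and the control results stated in the abstract (ths. 15 and 16).

Folding is a parabolic version of the controller forms known for hyperbolic systems [20, 23]. The main difficulty is the second result. We work on the torus of edge phases, following Barra and Gaspard [4], and count approximate eigenfunctions by their amplitudes on the edges. Each amplitude is shared by exactly two vertices. A generalized Cauchy–Schwarz inequality therefore reduces the count to one integral per vertex, which is why the exponent does not depend on the graph.

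### Plan of the paper

Section 1 recalls what we need about one rod. Section 2 constructs the folding and describes the reachable states. Section 3 estimates the small divisors. Section 4 gives the Bézout identity and the unfolding, and section 5 draws the consequences for null controllability.

The letters $c,C$ denote positive constants that may change from line to line.

## 1. The heat equation for one rod

We represent a rod of length $L$ by functions on $[-L,L]$ of a fixed parity. Even functions describe an insulated end at $0$, and odd functions an end kept at temperature zero. The system is
$$\partial_tw=\partial_y^2w,\qquad \partial_yw(L,t)=g(t),\qquad g\in L^2(0,T).\tag{1}$$
It is null controllable in any time [9].

Let $Q=\{y\in\mathbf C:|\operatorname{Re}y|+|\operatorname{Im}y|<L\}$. We write $A^2(Q)$ for the holomorphic square integrable functions on $Q$, and $\mathfrak D(Q)=\{w:w'\in A^2(Q)\}$ for the Dirichlet space.

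**Theorem 1** (Hartmann and Orsoni [13]). — *For every $T>0$, the states of the heat equation on $(-L,L)$ that are reached from $0$ at time $T$, with $L^2$ Dirichlet data at both ends, are exactly the restrictions of the elements of $A^2(Q)$.*

By symmetrization, a state of given parity is reached by a trajectory of that parity. Applying this to $\partial_yw$ shows that the reachable states of (1) are the elements of $\mathfrak D(Q)$ of the chosen parity. In the even case we also use that constants are reachable: steer $-1$ to $0$ and add $1$.

**Lemma 2.** — *Let $c_0\neq0$, let finitely many $c_i$ and $0\le\gamma_i<L$ be given, and fix $w(\cdot,0)=w_0\in H^1(-L,L)$. The map*
$$g\longmapsto u=c_0g+\sum_i c_i\,\partial_yw(\gamma_i,\cdot)$$
*is a bijection of $L^2(0,T)$. Uniformly for bounded $T$,*
$$\|u\|\le C(\|g\|+\|w_0\|_{H^1}),\qquad \|g\|\le C(\|u\|+\|w_0\|_{H^1}).$$

Proof. — The function $\partial_yw$ solves the heat equation with Dirichlet data $\pm g$ and initial value $w_0'$. At an interior point, it is the convolution of $g$ with a bounded kernel, plus a term bounded by $Ct^{-1/4}\|w_0'\|_{L^2}$. So $g$ is recovered from $u$ by a Volterra equation of the second kind. ∎

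## 2. The heat equation for a network

### 2.1. The system

Let $G$ be a finite connected graph with $E$ edges, of lengths $\ell_e>0$, and let $L=\sum\ell_e$. One vertex $v$ is heated. Some leaves other than $v$ may be *grounded*, that is, kept at temperature zero. Let $V$ be the number of vertices that are not grounded, and put
$$\beta=E-V+1\ge0.$$
Inserting vertices of degree two does not change the system. In this section we may thus assume that every edge has two distinct ends.

We write $\partial_ef(a)$ for the derivative at the vertex $a$, in the direction entering the edge $e$. A function $f$ is *compatible* if:

- it is $H^2$ on each edge and continuous on $G$;
- it vanishes at the grounded leaves;
- it satisfies Kirchhoff's law $\sum_{e\ni a}\partial_ef(a)=0$ at every other vertex $a\neq v$.

Its *flux* is $\Phi(f)=-\sum_{e\ni v}\partial_ef(v)$. The operator $A=-\partial_x^2$, defined on compatible functions of zero flux, is self-adjoint and nonnegative in $L^2(G)$. The heat equation with $\Phi(\theta)=u$ reads
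$$\partial_t\theta+A\theta=u(t)\,\delta_v .\tag{2}$$
For $\theta(0)\in L^2(G)$ and $u\in L^2(0,T)$, it has a unique solution in $C([0,T];L^2(G))$.

### 2.2. The parametrization

Consider a compatible solution of $-f''=k^2f$, with $k\ne0$. Put $p_a=f(a)$, $j_{e,a}=\partial_ef(a)/k$ and $\psi_{e,a}=(p_a,j_{e,a})$. For an edge $e$ with ends $a,b$ and phase $\alpha_e=k\ell_e$, we have
$$\psi_{e,b}=S(\alpha_e)\psi_{e,a},\qquad S(\alpha)=\begin{pmatrix}\cos\alpha&\sin\alpha\\ \sin\alpha&-\cos\alpha\end{pmatrix}.\tag{3}$$
With Kirchhoff's laws, these are $2E+V-1$ linear equations in $2E+V$ unknowns. We call them the *stationary system*.

Let $\Psi(\alpha)$ be the vector of its signed maximal minors. It is a solution, and it spans the solution space when it is not zero. Let $N(k,\cdot)$ be the function on $G$ defined by $\Psi(k\ell)$, and let $kD(k)$ be its flux. We put
$$\chi_k(y)=\cos(ky-\beta\pi/2).$$
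This function has parity $(-1)^\beta$, and $\partial_y^\beta\chi_k=k^\beta\cos ky$.

**Proposition 3.** — *i) We have $N(k,x)=k^\beta\tilde N(k^2,x)$ and $kD(k)=k^\beta\tilde D(k^2)$, where $\tilde N$ and $\tilde D$ are entire and $\tilde N(0,v)\neq0$.*

*ii) On each edge $e\simeq[0,\ell_e]$, there is a finite expansion*
$$N(k,x)=\sum_ic_{e,i}\,\chi_k(x+\gamma_{e,i}),\qquad |x+\gamma_{e,i}|\le L\ \text{ for }0\le x\le\ell_e .\tag{4}$$

*iii) The frequencies $\pm L$ occur in both trigonometric polynomials $D(k)$ and $N(k,v)$.*

Proof. — The two equations (3) have determinant $\pm\sin\alpha_e$ in the unknowns $j_{e,a},j_{e,b}$. Eliminating these unknowns gives $-\sum_ej_{e,a}=(Mp)_a$, where $M$ is indexed by the vertices that are not grounded and
$$M_{aa}=\sum_{e\ni a}\cot\alpha_e,\qquad M_{ab}=-\sum_{e=ab}\frac1{\sin\alpha_e}.$$
Let $s=\prod_e\sin\alpha_e$. By Schur's formula, up to a common sign, the vertex values of $N$ form the column $v$ of $s\operatorname{adj}M$, and $D=s\det M$.

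The matrix $M$ is odd in $k$, and $kM$ tends to the Laplacian matrix with weights $1/\ell_e$ as $k\to0$. Since $G$ is connected, the minor of this limit obtained by deleting row and column $v$ is positive. Moreover, on an edge,
$$N(k,x)=\frac{p_a\sin k(\ell_e-x)+p_b\sin kx}{\sin k\ell_e}.$$
So $N$, which is entire in $k$, has parity $(-1)^\beta$ and vanishes to order $\beta$ at $k=0$, with exactly this order at $v$. This proves i).

The value $N(k,x)$ is the determinant of the stationary system completed by the row $(\cos kx,\sin kx)\cdot\psi_{e,a}$. We expand it, grouping the rows by edges.

- The two rows of an edge $e'\ne e$ have minors in the span of $1$, $\cos\alpha_{e'}$, $\sin\alpha_{e'}$.
- The three rows of $e$ have minors in the span of the sines and cosines of $kx$ and $k(\ell_e-x)$.

So $N$ is a combination of functions $e^{\pm ik(x+\gamma)}$ with $|x+\gamma|\le L$. Its parity in $k$ gives ii).

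As $k\to i\infty$, the matrix $M$ tends to an invertible diagonal matrix and $|s|\sim2^{-E}e^{L|k|}$. With parity, this gives iii). ∎

### 2.3. Folding and reachable states

From now on, the rod (1) has parity $(-1)^\beta$. For a function $w$ of this parity, we define its *folding* by
$$(\mathcal Fw)(x)=\sum_ic_{e,i}\,w(x+\gamma_{e,i}),\qquad x\in e.$$
The same formula sends distributions on $(-L,L)$ to distributions on the open edges.

We have $\mathcal F\chi_k=N(k,\cdot)$. Expanding this identity in powers of $k$ gives
$$\mathcal F(y^i)=0\quad(i<\beta,\ i\equiv\beta \bmod 2),\qquad \mathcal F(y^\beta/\beta!)=\tilde N(0,\cdot).\tag{5}$$

**Proposition 4.** — *If $w\in H^2(-L,L)$ has parity $(-1)^\beta$, then $\mathcal Fw$ is compatible and*
$$\Phi(\mathcal Fw)=c_0w'(L)+\sum_ic_iw'(\gamma_i),\qquad (\mathcal Fw)(v)=c'_0w(L)+\sum_ic'_iw(\gamma_i),$$
*where the constants do not depend on $w$, $c_0c_0'\ne0$ and $0\le\gamma_i<L$.*

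*If $w$ solves (1) with $w_0\in H^1$, then $\mathcal Fw$ solves (2) with the control $u$ of lemma 2.*

Proof. — The compatibility conditions hold for all $\chi_k$. By Fourier inversion, these functions span a dense subspace of the $H^2$ functions of their parity, so the conditions hold for $w$.

The two formulas follow from (4) and parity. Taking $w=\chi_k$, we get $c_0c'_0\neq0$ from prop. 3 iii).

Since $\mathcal F$ commutes with second derivatives, the last assertion holds for smooth trajectories. It extends by density, using lemma 2. ∎

*Example 5.* — The rod of [19] has two edges, of lengths $\ell_1$ and $\ell_2$, joined at $v$ and insulated at their other ends. Here $\beta=0$. If $x$ is the distance to the insulated end of the first edge, then on that edge
$$N=\cos k\ell_2\cos kx,\qquad \mathcal Fw=\tfrac12\big(w(x+\ell_2)+w(x-\ell_2)\big).$$
The formulas on the second edge are symmetric.

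**Theorem 6.** — *For every network, all lengths and every $T>0$, the set of states of (2) reached from $0$ at time $T$ is*
$$\mathcal R=\{\mathcal Fw:\ w\in\mathfrak D(Q),\ w(-y)=(-1)^\beta w(y)\}.$$
*If the control is the temperature $\theta(v,\cdot)\in L^2(0,T)$ instead of the flux, the same holds on the open edges, with $A^2(Q)$ in place of $\mathfrak D(Q)$.*

Proof. — By lemma 2 and prop. 4, the trajectories of (2) starting from $0$ are exactly the foldings of those of (1) starting from $0$. We conclude by th. 1 and the remark following it.

In the second case, we drive the rod by $w(L,\cdot)$. By prop. 4, the map $w(L,\cdot)\mapsto(\mathcal Fw)(v,\cdot)$ is again an invertible Volterra operator, and the same argument applies. ∎

## 3. Small divisors

### 3.1. The lower bound

We may erase every vertex of degree two other than $v$, adding the lengths of its two edges.

**Definition 7.** — *A network is admissible if it has no vertex of degree two, except possibly $v$, and no loop, that is, no edge whose two ends coincide.*

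Multiple edges and all other cycles are allowed.

**Theorem 8.** — *Let $G$ be admissible. For Lebesgue almost every $\ell\in(0,\infty)^E$, we have $\Psi(k\ell)\ne0$ for all $k>0$, and for every $\varepsilon>0$ there is $c>0$ such that*
$$|\Psi(k\ell)|\ge c\,k^{-2-\varepsilon}\qquad(k\ge1).$$
*If $G$ is a tree, the exponent $2+\varepsilon$ can be replaced by $1+\varepsilon$.*

The proof occupies the rest of this section. We first pass to a dual problem, about solutions that are invisible from $v$.

For a vertex $a\ne v$ of degree $d$, let $\Lambda_a\subset(\mathbf R^2)^d$ be the space of allowed data:
$$\Lambda_a=\Big\{(p,j_e)_{e\ni a}:\ \sum_e j_e=0\Big\},$$
or $\Lambda_a=\{(0,j)\}$ for a grounded leaf. It has dimension $d$. At the heated vertex we put
$$\Lambda_v=\Big\{(0,j_e)_{e\ni v}:\ \sum_ej_e=0\Big\}.$$
The space $\Lambda=\bigoplus_a\Lambda_a\subset\mathbf R^{4E}$ has dimension $2E-1$.

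Orient each edge $e=ab$. For $\alpha\in\mathbf T^E=(\mathbf R/2\pi\mathbf Z)^E$, define $F(\alpha):\mathbf R^{4E}\to\mathbf R^{2E}$ by
$$F(\alpha)\psi=\big(\psi_{e,b}-S(\alpha_e)\psi_{e,a}\big)_e.$$
Let $\sigma_1(\alpha)\le\dots\le\sigma_{2E-1}(\alpha)$ be the singular values of its restriction to $\Lambda$. They are at most $\sqrt2$ and are Lipschitz in $\alpha$.

**Lemma 9.** — *We have $c\prod_i\sigma_i(\alpha)\le|\Psi(\alpha)|\le C\prod_i\sigma_i(\alpha)$.*

Proof. — Define $\Lambda^+$ like $\Lambda$, but with arbitrary $p$ and $j_e$ at $v$. Kirchhoff's equations have constant coefficients. So $|\Psi|^2$ is comparable to $\det(\hat FP_+\hat F^{\mathsf T})$, where $\hat F=F/\sqrt2$ and $P_+$ is the orthogonal projection on $\Lambda^+$.

Since $\hat F\hat F^{\mathsf T}=I$, the identity $\det(I-XY)=\det(I-YX)$ shows that this determinant is the Gram determinant of the orthogonal projection from $(\Lambda^+)^\perp$ to $\ker F$.

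Let $J$ rotate each factor $\mathbf R^2$ by a right angle. Then $J\Lambda=(\Lambda^+)^\perp$. Also $J\big((\ker F)^\perp\big)=\ker F$, because $JS=-SJ$. The determinant is therefore the Gram determinant of the projection from $\Lambda$ to $(\ker F)^\perp$, which is $\prod_i(\sigma_i^2/2)$. ∎

### 3.2. The estimate at one vertex

For positive integers $r=(r_e)_{e\ni a}$, let
$$m_a(r)=\operatorname{vol}\big\{\psi\in\Lambda_a:\ \big||\psi_e|-r_e\big|\le2\ \text{for all }e\ni a\big\}.$$
If $\Lambda_v=\{0\}$, volume means counting measure. We use the weights
$$\omega_a(r)=\frac{\max r_e}{\min r_e}\quad(a\ne v),\qquad\omega_v(r)=\max r_e .$$

**Lemma 10.** — *For every vertex $a$ of an admissible network, every $\varepsilon>0$ and $R\ge1$,*
$$\sum_{1\le r_e\le2R}\frac{\omega_a(r)\,m_a(r)^2}{\prod_{e\ni a}r_e}\le C_\varepsilon R^\varepsilon .$$

Proof. — Let $d$ be the degree of $a$.

*The heated vertex.* Here $m_v\le C$, and $m_v(r)\ne0$ forces $|\sum\pm r_e|\le2d$ for some choice of signs. So the largest $r_e$ takes boundedly many values when the others are fixed. The sum is at most $C(1+\log R)^{d-1}$.

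*Reduction to an integral.* Let $a\neq v$, so that $d\ne2$. Consider the quadratic map $Y:\Lambda_a\to\mathbf R^d$, $\psi\mapsto(|\psi_e|^2)_e$. Up to a constant, its Jacobian is
$$\mathcal J=p\sum_e\prod_{e'\ne e}j_{e'} .$$
For a leaf, $\mathcal J$ is the only coordinate of $\Lambda_a$. In all cases $\mathcal J$ is a nonzero homogeneous polynomial of degree $d$. It would vanish identically for $d=2$.

Put $\omega(\psi)=\max|j_e|/\min|j_e|$ if $d\ge3$, and $\omega=1$ if $d=1$. We claim that
$$\int_{\psi\in\Lambda_a,\ |\psi|\le1}\big(\omega/|\mathcal J|\big)^s\,d\psi<\infty\qquad(0<s<1).\tag{6}$$

Assume (6), and let $U_r$ be the set of volume $m_a(r)$ defined above. By Bézout's theorem, each point has at most $2^d$ regular preimages under $Y$. Hence $\int_{U_r}|\mathcal J|\le C\prod r_e$, and Hölder's inequality gives
$$m_a(r)^{1+s}\le C\Big(\prod r_e\Big)^s\int_{U_r}|\mathcal J|^{-s}.$$
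On $U_r$, the integer $r_e$ is comparable to $1+|\psi_e|$, so $\omega_a(r)\le C\omega(\psi)$. Using also the trivial bound $\omega_am_a\le CR^{d+1}$, we get
$$\frac{\omega_am_a^2}{\prod r_e}\le CR^{(d+1)(1-s)}\int_{U_r}\big(\omega/|\mathcal J|\big)^s .$$
The sets $U_r$ have bounded overlap and lie in a ball of radius $CR$. By (6) and homogeneity, the sum is at most $CR^{(2d+1)(1-s)}$. It remains to take $s$ close to $1$.

*Proof of (6).* The case $d=1$ is clear, and so is the integration in $p$. Let $d\ge3$. By symmetry we may restrict to $|j_1|\ge\dots\ge|j_d|$, with $j_2,\dots,j_d$ as coordinates. The remaining integrand is
$$|j_2\cdots j_d|^{-s}\,|X|^{-s},\qquad\text{where }X=j_dH,\quad H=\sum_e1/j_e .$$
Consider a dyadic box $b_e\le|j_e|\le2b_e$, $2\le e\le d$. We show that the ordered points with $|X|\le t\le1$ fill a proportion at most $Ct\log(2/t)$ of it. The box then contributes at most $C\prod b_e^{1-s}$, which is summable.

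Let $\mu=1-|j_d|/|j_1|$, and fix $j_2,\dots,j_{d-1}$. Then $H$ is a rational function of $j_d$ of degree at most two, and
$$|\partial H/\partial j_d|=j_d^{-2}-j_1^{-2}\ge\mu\,j_d^{-2}.$$
So, for $\xi>0$, the conditions $\mu\ge\xi$ and $|X|\le t$ leave a proportion at most $Ct/\xi$ of the values of $j_d$.

If $d=3$, then $|j_1|=|j_2|+|j_3|$. Hence $\mu\ge1/2$, and we are done.

If $d\ge4$, the condition $\mu\le2\xi$ forces $(1-2\xi)|j_2|\le|j_3|\le|j_2|$. This leaves a proportion at most $C\xi$ of the fixed variables. Each range $\xi\le\mu\le2\xi$ thus contributes at most $Ct$, and so does the range $\mu\le t$. Summing over $\xi=t,2t,4t,\dots$ up to $1$ gives the required bound. ∎

### 3.3. The general case

**Proposition 11.** — *Let $G$ be admissible and $0<\varepsilon<1/2$. For all $R>0$, the set*
$$\Omega_R=\big\{(\alpha,\psi)\in\mathbf T^E\times\Lambda:\ |F(\alpha)\psi|\le1,\ R/(4E)\le|\psi|\le R\big\}$$
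*has volume at most $C_\varepsilon R^{-1/2+\varepsilon}$.*

Proof. — We may assume $R\ge1$. For $(\alpha,\psi)\in\Omega_R$ and $e=ab$, put $r_e=1+\lfloor|\psi_{e,a}|\rfloor\le2R$. Since $S$ is an isometry, both $|\psi_{e,a}|$ and $|\psi_{e,b}|$ are within $2$ of $r_e$. Moreover $\max_er_e\ge cR$.

For fixed $\psi$, the point $S(\alpha_e)\psi_{e,a}$ runs uniformly over a circle of radius $|\psi_{e,a}|$. So the allowed values of $\alpha_e$ have measure at most $C/r_e$. Hence
$$\operatorname{vol}\Omega_R\le C\sum_{r:\ \max r_e\ge cR}\ \prod_af_a(r),\qquad f_a=m_a\prod_{e\ni a}r_e^{-1/2}.$$

Join an edge with maximal $r_e$ to $v$ by a shortest path. Telescoping the ratios of consecutive $r_e$ along this path gives $\max_er_e\le\prod_a\omega_a(r)$. Therefore
$$\operatorname{vol}\Omega_R\le CR^{-1/2}\sum_r\prod_a\omega_a^{1/2}f_a\le CR^{-1/2}\prod_a\Big(\sum_{(r_e)_{e\ni a}}\omega_af_a^2\Big)^{1/2}.$$
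The last step is Finner's inequality [10]. As there is no loop, each variable $r_e$ occurs in exactly two factors, and one applies the Cauchy–Schwarz inequality to each variable in turn. Lemma 10 concludes. ∎

Proof of theorem 8 for a general network. — Let
$$\Theta(\delta,\eta)=\Big\{\alpha:\ \sigma_1\le\delta,\ \prod_i(\sigma_i+\delta)\le\eta\Big\}.$$
For $\alpha$ in this set, use coordinates $\psi_i$ in an orthonormal basis of singular vectors. The fibre of $\Omega_{1/\delta}$ over $\alpha$ contains the box
$$\frac1{4E\delta}\le\psi_1\le\frac1{2E\delta},\qquad|\psi_i|\le\frac1{2E(\sigma_i+\delta)}\quad(i\ge2),$$
whose volume is at least $c/\eta$. By prop. 11,
$$\operatorname{vol}\Theta(\delta,\eta)\le C\eta\,\delta^{1/2-\varepsilon}.\tag{7}$$

Fix $k_*>0$ and a compact box $\mathcal B\subset(0,\infty)^E$. For $k\ge k_*$, the image of Lebesgue measure on $\mathcal B$ under $\ell\mapsto k\ell\in\mathbf T^E$ has a density bounded uniformly in $k$. Let $I=[K,K+1]$, with $K\ge k_*$.

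Suppose that $\prod_i\sigma_i(k\ell)\le\eta\le1$ for some $k\in I$. Choose a power of two $\delta$ with
$$\delta/2<\max(\sigma_1(k\ell),\eta)\le\delta.$$
Then $\prod_i(\sigma_i(k\ell)+\delta)\le C\eta$. Indeed, either $\delta\le2\sigma_i$ for all $i$, or the first factor is at most $3\eta$.

The $\sigma_i$ are Lipschitz. So $k'\ell\in\Theta(C\delta,C\eta)$ for one of the at most $C/\delta$ points $k'$ of $I\cap(K+\delta\mathbf Z)$. We sum (7) over these points and over the powers of two $\delta\in[\eta,4]$. With lemma 9, this gives
$$\operatorname{vol}\Big\{\ell\in\mathcal B:\ \min_{k\in I}|\Psi(k\ell)|\le\eta\Big\}\le C\eta^{1/2-\varepsilon},\tag{8}$$
uniformly in $I$.

Letting $\eta\to0$, for countably many $I$ and $k_*$, shows that almost surely $\Psi(k\ell)\ne0$ for all $k>0$. Given $\varepsilon'>0$, take $K\in\mathbf N$ and $\eta=K^{-2-\varepsilon'}$. For small $\varepsilon$, the bounds (8) are summable in $K$. The Borel–Cantelli lemma gives the lower bound for large $k$, and continuity extends it to $k\ge1$. ∎

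### 3.4. The case of trees

Proof of theorem 8 for a tree. — We keep $\mathcal B$ and $I$ as above. We prove by induction on $E$ that
$$\int_{\mathcal B}\max_{k\in I}|\Psi(k\ell)|^{-s}\,d\ell\le C\qquad(0<s<1),$$
uniformly in $I$. This improves the right side of (8) to $C\eta^s$, which is enough. For one edge, $|\Psi|$ is bounded below.

Suppose that $v$ is a leaf. Remove its edge and heat the other end of that edge instead. The removed unknowns are determined by Kirchhoff's law and (3), through a triangular system with unit diagonal. So $|\Psi|$ only changes by a bounded factor.

Otherwise, $G$ is a union of smaller trees $G_i$ glued at $v$. Put $q_i(k)=N_{G_i}(k,v)$. The formulas in the proof of prop. 3 give
$$N_G=\pm N_{G_i}\prod_{j\ne i}q_j\quad\text{on }G_i.$$
These two recursions show that each $q_i$ is a nonzero multilinear form in the pairs $(\cos\alpha_e,\sin\alpha_e)$. Integrating one phase at a time, $|q_i|^{-s}$ is integrable on the torus. The zeros of $q_i$ are real, since a nonzero one is an eigenfrequency of $G_i$ with $v$ grounded.

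We use two facts on exponential polynomials with a bounded number of terms and bounded frequencies [21]. They have boundedly many zeros in a unit disc. Their maximum on a disc of radius $r\le1$ is at most $C$ times their maximum on the concentric disc of radius $r/2$. By Harnack's inequality, it follows that on a disc without zeros, this maximum is at most $C$ times the modulus at the centre.

Let $Z_i$ consist of the ends of $I$ and the zeros of $q_i$ in $I$. For $k\in I$, let $k'\in Z_i$ be a nearest point of $\bigcup_jZ_j$. Then $|q_j(k')|\le C|q_j(k)|$ for every $j$. Hence
$$\max_I|\Psi_G|^{-s}\le C\sum_i\max_I|\Psi_{G_i}|^{-s}\sum_{k'\in Z_i}\prod_{j\ne i}|q_j(k')|^{-s}.$$
In the term of index $i$, we integrate first over the lengths of the $G_j$ with $j\ne i$, on which $Z_i$ does not depend. The induction hypothesis for $G_i$ concludes. ∎

## 4. Bézout identities and flatness

We consider the following condition, for a given $\kappa\ge0$.

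**(H$_\kappa$)** *There is $c>0$ such that $|\Psi(k\ell)|\ge ck^{-\kappa}$ whenever $k>0$ and $k^2$ is an eigenvalue of $A$.*

By th. 8, for an admissible network and almost all lengths, it holds for every $\kappa>2$. For a tree and almost all lengths, it holds for every $\kappa>1$.

### 4.1. The Bézout identity

Let $\lambda_n=k_n^2$ be the eigenvalues of $A$ and $\varphi_n$ real orthonormal eigenfunctions. We write $\langle f,g\rangle=\int_Gfg$ and $\tilde N(\lambda)=\tilde N(\lambda,\cdot)$.

**Lemma 12.** — *Assume (H$_\kappa$). The eigenvalues are simple, and $\tilde N(\lambda_n)=\nu_n\varphi_n$ with $|\nu_n|\ge c(1+k_n)^{-\beta-\kappa}$. The zeros of $\tilde D$ are the $\lambda_n$, they are simple, and*
$$\frac{\langle\tilde N(\lambda),\varphi_n\rangle}{\nu_n}=\frac{\tilde D(\lambda)}{(\lambda-\lambda_n)\tilde D'(\lambda_n)}.\tag{9}$$

Proof. — If $k_n>0$, then $\Psi(k_n\ell)\neq0$ spans the solutions of the stationary system, so $N(k_n,\cdot)$ spans the eigenspace. Its $L^2$ norm is comparable to $|\Psi(k_n\ell)|$. If $0$ is an eigenvalue, no leaf is grounded and $\tilde N(0)$ is a nonzero constant.

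Conversely, let $\tilde D(\lambda)=0$. Either $\tilde N(\lambda)$ is an eigenfunction, or it vanishes. In the second case $\lambda\ne0$ and the stationary system has two independent solutions, hence a nonzero one without flux. In both cases $\lambda$ is an eigenvalue.

Green's formula gives
$$(\lambda_n-\lambda)\langle\tilde N(\lambda),\varphi_n\rangle=\tilde D(\lambda)\varphi_n(v).\tag{10}$$
Hence $\nu_n=-\tilde D'(\lambda_n)\varphi_n(v)$. This proves that the zeros are simple, and gives (9). ∎

By prop. 3 iii), the classical estimates for exponential sums [16, ch. VI] apply to $D$. It has boundedly many zeros in each unit interval, and
$$|D(k)|\ge c\,e^{L|\operatorname{Im}k|}\tag{11}$$
at any fixed positive distance from its zeros. In particular, (11) holds on a sequence of circles centred at $0$ whose radii tend to infinity.

The functions $\tilde N$ and $\tilde D$ have order at most $1/2$ and finite type. For such functions, substituting $-\partial_t$ for $\lambda$ gives operators on Gevrey functions of order $s<2$, and products correspond to compositions (see [15]).

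**Theorem 13.** — *Assume (H$_\kappa$), and let $q$ be an integer with $2q>\beta+\kappa+1/2$. Let $P$ be the Taylor polynomial of $1/\tilde D$ at $-1$, of degree less than $q$, and*
$$h=\sum_n\frac{\varphi_n}{(1+\lambda_n)^q\,\nu_n}.$$
*Then $h\in L^2(G)$, and we have the Bézout identity*
$$(1+\lambda)^q\langle\tilde N(\lambda),h\rangle+P(\lambda)\tilde D(\lambda)=1\qquad(\lambda\in\mathbf C).\tag{12}$$

*The system (2) is flat. More precisely, let $1\le s<2$. On any open time interval, the formulas*
$$\theta=\tilde N(-\partial_t)z,\qquad u=\tilde D(-\partial_t)z\tag{13}$$
*define a bijection from the Gevrey functions $z$ of order $s$ onto the trajectories $(\theta,u)$ that are Gevrey of order $s$ with values in $L^2(G)\times\mathbf C$. Its inverse involves finitely many derivatives:*
$$z=(1-\partial_t)^q\langle\theta,h\rangle+P(-\partial_t)u.\tag{14}$$

Proof. — Lemma 12 and the bounded density of the $k_n$ give $h\in L^2$.

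By (11), the function $1/\big((1+\lambda)^q\tilde D(\lambda)\big)$ tends to zero on a sequence of expanding circles. So it is the sum of its principal parts:
$$\frac1{(1+\lambda)^q\tilde D(\lambda)}=\frac{P(\lambda)}{(1+\lambda)^q}+\sum_n\frac1{(1+\lambda_n)^q\tilde D'(\lambda_n)(\lambda-\lambda_n)}.$$
With (9), this is (12).

The function $\tilde N(\lambda)$ is compatible, has flux $\tilde D(\lambda)$ and satisfies $\tilde N''=-\lambda\tilde N$. So (13) defines a trajectory, and by (12) the formula (14) returns $z$. It remains to show that a Gevrey trajectory for which (14) vanishes is zero.

Its modes satisfy $(\partial_t+\lambda_n)\theta_n=\varphi_n(v)u$. We apply the operator with entire symbol $\tilde D(\lambda)/(\lambda_n-\lambda)$ and use (10). This gives, mode by mode,
$$\tilde D(-\partial_t)\theta=\tilde N(-\partial_t)u.$$
Applying $\tilde D(-\partial_t)$ to (14) and using (12), we find $u=0$. Then, for $t>t_0$,
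$$0=z(t)=\sum_n\theta_n(t_0)\,e^{-\lambda_n(t-t_0)}/\nu_n .$$
The $\lambda_n$ are distinct, so all $\theta_n(t_0)$ vanish by uniqueness of Dirichlet series. ∎

### 4.2. Unfolding

For $f=\sum f_n\varphi_n\in L^2(G)$, we put
$$\mathcal Uf=\sum_n\frac{f_n}{\nu_n}\cos k_ny,\qquad\mathcal Vf=\sum_n\frac{f_n}{\nu_n}\,k_n^{-\beta}\chi_{k_n}(y).$$
If $k_n=0$, the factor $k_n^{-\beta}\chi_{k_n}$ stands for $y^\beta/\beta!$. By lemma 12, both series converge as distributions and depend continuously on $f$. We have $\partial_y^\beta\mathcal V=\mathcal U$.

**Theorem 14.** — *Assume (H$_\kappa$).*

*i) We have $\mathcal F\mathcal Vf=f$. For $m=0,1$, the map $\mathcal V$ is bounded from $\operatorname{Dom}A^{(m+\kappa)/2}$ to $H^m(-L,L)$.*

*ii) For $w\in L^2(-L,L)$ of parity $(-1)^\beta$, we have $\mathcal U\mathcal Fw=\partial_y^\beta w$ on $(-L,L)$.*

*iii) A state $f\in L^2(G)$ is reachable if and only if $\mathcal Uf=\partial_y^\beta w$ on $(-L,L)$ for some $w\in\mathfrak D(Q)$.*

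*iv) For $\rho>0$, the space $e^{-\rho\sqrt A}L^2(G)$ is contained in $\mathcal R$ if $\rho>L$, and is not if $\rho<L$.*

Proof. — i) The identity holds term by term, by lemma 12 and (5). The $k_n$ have bounded density, so $\|\sum a_ne^{\pm ik_ny}\|_{L^2(-L,L)}^2\le C\sum|a_n|^2$. The bounds follow from $|k_n^\beta\nu_n|\ge ck_n^{-\kappa}$.

ii) Let $\zeta\in C_c^\infty(-L,L)$ and $Z(\lambda)=\int\zeta(y)\cos(y\sqrt\lambda)\,dy$. By the Paley–Wiener estimate and (11), $Z/\tilde D$ tends to zero on expanding circles. Its partial fraction expansion and (9) give
$$Z(\lambda)=\sum_nZ(\lambda_n)\,\langle\tilde N(\lambda),\varphi_n\rangle/\nu_n.$$
This means that $\mathcal U\tilde N(k^2)=\cos ky$ on $(-L,L)$. So ii) holds for $w=\chi_k$, and in general by density.

iii) Necessity follows from th. 6 and ii). Conversely, $\mathcal Uf$ is even, so we may take $w$ of parity $(-1)^\beta$. Then $\mathcal Vf-w$ is a polynomial of that parity and of degree less than $\beta$. By i) and (5), $f=\mathcal Fw\in\mathcal R$.

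iv) If $\rho>L$ and $f\in e^{-\rho\sqrt A}L^2$, then $\mathcal Uf$ is holomorphic near $\overline Q$, and iii) applies.

If $\rho<\rho'<L$, take $f_n=\nu_ne^{-\rho'k_n}$. The $\nu_n$ are bounded, so $f\in e^{-\rho\sqrt A}L^2$. But $\mathcal Uf(iy)=\sum e^{-\rho'k_n}\cosh k_ny$ tends to infinity as $y\to\rho'$, and $i\rho'\in Q$. ∎

The analyticity threshold in iv) is the total length. It can be much larger than the greatest distance to the heated point.

## 5. Null controllability

### 5.1. The cost of fast controls

Let $C_G(T)$ be the least constant such that every $\theta_0\in L^2(G)$ is steered to $0$ in time $T$ by a control of norm at most $C_G(T)\|\theta_0\|$. Let $C_L(T)$ be the same quantity for the rod (1), of parity $(-1)^\beta$.

**Theorem 15.** — *Assume (H$_\kappa$). The system (2) is null controllable in every time $T>0$. There are $C,m$ such that, for $0<\tau,T\le1$,*
$$C_G(T+\tau)\le C\tau^{-m}\big(1+C_L(T)\big),\qquad C_L(T+\tau)\le C\tau^{-m}\big(1+C_G(T)\big).$$
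*In particular, $T\log(1+C_G(T))$ and $T\log(1+C_L(T))$ have the same upper and lower limits as $T\to0$.*

For the rod, these limits are positive, finite and proportional to $L^2$; see [18] and the references there.

Proof. — *From the rod to the network.* Let $\theta$ evolve freely for a time $\tau$, and put $w_0=\mathcal V\theta(\tau)$. By th. 14 i),
$$\mathcal Fw_0=\theta(\tau),\qquad\|w_0\|_{H^1}\le C\tau^{-(1+\kappa)/2}\|\theta_0\|.$$
We steer $w_0$ to $0$ in time $T$ and fold the trajectory. Prop. 4 and lemma 2 give null controllability and the first inequality.

*From the network to the rod.* Folding annihilates some polynomials, and we remove them by finite differences in time. Let $b=\lceil\beta/2\rceil$, $\tau'=\tau/(b+1)$ and $\Delta w(t)=w(t)-w(t+\tau')$. Let $A_0$ be the Laplacian of the uncontrolled rod.

Write the initial state of the rod as $w_0=\bar w+w_1$, where $\bar w$ is its mean on $(-L,L)$. This mean is zero when $\beta$ is odd. On $[0,\tau]$, consider the trajectory
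$$w(t)=e^{-tA_0}\big(1-e^{-\tau'A_0}\big)^{-b}w_1+\bar w\,(-\tau')^{-b}\sum_{i=0}^b\frac{t^i\,y^{2b-2i}}{i!\,(2b-2i)!}.$$
It satisfies $\Delta^bw(0)=w_0$. Its control and $\|w(\tau)\|_{H^1}$ are at most $C\tau^{-m}\|w_0\|$, for some $m$.

We steer $\mathcal Fw(\tau)$ to $0$ during $[\tau,\tau+T]$, and then apply the zero control until time $2\tau+T$. By lemma 2 and prop. 4, this trajectory of the network is the folding of a continuation of $w$. The control of $w$ has norm at most $C\tau^{-m}(1+C_G(T))\|w_0\|$.

For $t\ge\tau+T$ we have $\mathcal Fw(t)=0$. By th. 14 ii), $\partial_t^bw=\partial_y^{2b}w=0$ there. So $\Delta^bw$ is a trajectory of the rod going from $w_0$ to $0$ in time $\tau+T$. This proves the second inequality.

The last assertion follows by taking $\tau=T^2$. ∎

### 5.2. The wave equation

**Theorem 16.** — *Assume (H$_\kappa$), and let $T>2L$. Every initial state in $\operatorname{Dom}A^{(1+\kappa)/2}\times\operatorname{Dom}A^{\kappa/2}$ of*
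$$\partial_t^2\theta+A\theta=u(t)\delta_v$$
*is brought to rest at time $T$ by a control $u\in L^2(0,T)$ that depends linearly and continuously on it.*

The energy space corresponds to $\kappa=0$, so $\kappa$ derivatives are lost.

Proof. — For the state $(\theta_0,\theta_1)$, put
$$f(y)=\tfrac12\mathcal V\theta_0(y)+\tfrac12\int_0^y\mathcal V\theta_1 .$$
By th. 14 i), $f\in H^1(-L,L)$. We extend it, linearly and continuously, to an $H^1$ function vanishing on $[T-L,\infty)$. Then
$$w(y,t)=f(t+y)+(-1)^\beta f(t-y)$$
solves the wave equation, has initial state $(\mathcal V\theta_0,\mathcal V\theta_1)$, and is at rest at time $T$.

By prop. 4 and density, $\mathcal Fw$ is the required trajectory. Its control is a finite combination of translates of $f'$. ∎

### 5.3. On the hypotheses

**Proposition 17.** — *i) If $G$ has a loop once the unheated vertices of degree two are erased, then (2) is neither flat nor null controllable, whatever the lengths.*

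*ii) If $G$ is admissible and has at least two edges, the lengths for which (2) is null controllable in some time form a meagre set.*

Proof. — An eigenfunction that vanishes at $v$ gives a mode with $\theta_n'=-\lambda_n\theta_n$, which prevents both flatness and null controllability. In case i), we take $\sin(2\pi x/\ell_e)$ on the loop and zero elsewhere.

In case ii), $G$ contains a cycle, or a path joining two leaves other than $v$. For a given $k$, we choose the phases $k\ell_e$ on it in $2\pi\mathbf Z$, except on an edge ending at an insulated leaf, where we choose them in $\pi/2+2\pi\mathbf Z$. A sine wave along the cycle or path then vanishes at all its inner vertices. Extended by zero, it is an eigenfunction vanishing at $v$. As $k$ is arbitrary, such lengths are dense.

The bound $C_G(T)\le K$ is equivalent to
$$\sum|a_n|^2e^{-2\lambda_nT}\le K^2\int_0^T\Big|\sum a_n\varphi_n(v)e^{-\lambda_nt}\Big|^2dt$$
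for all finite sums. This condition is closed in $\ell$: the eigenvalues are continuous, and orthonormal eigenbases converge uniformly, mode by mode, after rescaling the edges and extracting a subsequence. For each pair of positive integers $T,K$, it thus defines a closed set with empty interior. ∎

*Example 18.* — For the rod of example 5, $k_n=n\pi/L$ and $|\Psi(k_n\ell)|$ is comparable to $|\cos(n\pi\ell_2/L)|$. For the ratio $\ell_2/\ell_1=\sqrt2$ used in [19], Liouville's inequality gives (H$_1$).

For every irrational ratio, Chebyshev's theorem on inhomogeneous approximation gives $|\cos(n\pi\ell_2/L)|\le C/n$ for infinitely many $n$. So the exponent $1$ of th. 8 cannot be lowered in the class of trees.

## Conclusion

A network heated at one point is a folded rod of the same total length, and this describes its reachable states for all lengths. For admissible networks and almost all lengths, the folding can be undone, up to polynomials and with a loss of derivatives that does not depend on the graph. Flatness, null controllability and the exponential rate of the cost then come from the rod.

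Two questions remain open. We do not know the best exponent valid for all admissible graphs; our results place it between $1$ and $2$. And th. 8 does not identify the good lengths. In particular, we do not know whether (H$_\kappa$) holds, for some $\kappa$, on every admissible network whose lengths are algebraic and linearly independent over $\mathbf Q$.
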